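# The generating function of microscopic linear statistics for the Coulomb gas at any temperature in dimension d ≥ 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ Coulomb charges in dimension $d\ge2$, at any fixed inverse temperature $\beta>0$, confined by a smooth potential to a regular droplet. We study linear statistics with a smooth, compactly supported profile across a layer of microscopic width $\xi$. The layer follows either a closed hypersurface in the bulk or the edge of the droplet. For $d=2$, $\beta=2$ and rotational symmetry, Le Doussal and Schehr computed the cumulants of such statistics. They conjectured that for every $\beta$ and $d$ the large $\xi$ limit is given by the macroscopic formula. We prove a two-term expansion of the cumulant generating function, with $N\to\infty$ first and $\xi\to\infty$ second, for every $\beta$ and $d\geq 2$ and without symmetry. It remains valid when the tilt opens gaps in the gas. The first term gives the conjectured cumulants of all orders after an average over arbitrarily small tilts. The second gives the next contribution in the bulk, which in the plane changes sign at $\beta=4$. We do not obtain the cumulants at exactly zero tilt.

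## 1. Introduction

The Coulomb gas is a system of equal charges held together by an external potential. In the plane it describes the eigenvalues of random normal matrices when $\beta=2$, and the Laughlin states when $\beta$ is a larger even integer. At large $N$ the charges fill a compact set, the droplet.

Its fluctuations are usually measured by linear statistics $\mathcal L_N=\sum_i f(x_i)$. In two dimensions and for smooth $f$, they are asymptotically Gaussian with variance of order one [4, 5, 6]. The cumulants of order $q\ge3$ are predicted to be of order $N^{2-q}$ and to be given by boundary terms [2, 3]. The derivation is rigorous in certain cases with $d=2$, $\beta=2$, and formal in general. The number of charges in a disk behaves differently: at $\beta=2$ its even cumulants grow like $\sqrt N$ [7].

Le Doussal and Schehr [1] connected these two behaviors. They let $f$ vary across a ring whose width is $\xi$ interparticle distances, and computed the generating function for $\beta=2$ and radial potentials. As $\xi\to\infty$ they recovered the macroscopic cumulants, including the boundary terms, and they found that a strong tilt opens a gap in the density. In their Remark 7 they conjectured that the matching holds for every $\beta$ and in every dimension.

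Away from $\beta=2$ the difficulty is the precision required. In the plane the generating function is a difference of two free energies, and this difference is of order $\sqrt N$. The errors in the free energy expansions of [6, 8, 9, 10, 11] are larger. Moreover, the local laws of [10] stop about $N^{1/(d+2)}$ interparticle distances from the edge, while the layer of interest lies within a bounded distance of it.

In this paper we compute the generating function to two orders in $\xi$, for all $\beta$ and all $d\ge 2$. We compare the tilted and untilted gases by removing the layer from both, one neutral piece at a time. Each removal is estimated with an error independent of $N$.

Several ingredients have earlier sources. The picture of a thin double layer goes back to Jancovici, Lebowitz and Manificat [12]. The local free energies in our second term are those found for a whole droplet in [8, 9]. Our bound on the potential moves one particle and applies a maximum principle, an idea used by Lieb (see [9]), Ameur [13] and Thoma [14]; we add a barrier that makes the bound local and two-sided. Smooth localization of Coulomb energies appears in [17].

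## 2. Model, observables and main results

### 2.1. Model

Let $g(x)=-\log|x|$ for $d=2$ and $g(x)=|x|^{2-d}/(d-2)$ for $d\ge3$. Let $\Omega_d$ be the area of the unit sphere. We write $\langle\cdot\rangle$ for the average with respect to the density

$$
\mathcal P(x_1,\dots,x_N)\propto\exp\Big(-\beta\Big[\sum_{i<j}g(x_i-x_j)+N\sum_iU(x_i)\Big]\Big).\tag{1}
$$

Here $U$ is smooth and $U(x)/\log|x|\to\infty$ at infinity. The equilibrium density is $\rho_{\rm eq}=\Delta U/\Omega_d$ on the droplet $S$. The function $\zeta_U=U+g*\rho_{\rm eq}-\text{const}$ is nonnegative and vanishes on $S$.

We assume that the droplet is **regular**:

- $S$ is the closure of a bounded domain with smooth connected boundary;
- $\Delta U>0$ on $S$;
- $\zeta_U>0$ outside $S$.

Every radial potential as above with $\Delta U>0$ everywhere is an example. By boundary regularity, at distance $\delta$ outside $S$ one has $\zeta_U=\frac12\Delta U\,\delta^2+O(\delta^3)$. We set

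$$
L=N^{1/d},\qquad b=\beta L^{d-2}.
$$

The number $b$ is the inverse temperature in microscopic units.

### 2.2. Linear statistics

Let $\Sigma$ be a smooth closed connected hypersurface in the interior of $S$ (the *bulk*), or let $\Sigma=\partial S$ (the *edge*). A point $x$ near $\Sigma$ has a projection $s\in\Sigma$ and a signed distance $\delta$, positive outside. For a compactly supported shape function $\phi$ we define

$$
\mathcal L_N=\sum_i\phi(u(x_i)),\qquad u(x)=\sqrt{\Delta U(s)}\;\frac{L\delta}{\xi}.\tag{2}
$$

Thus the width $\xi$ is measured in a local unit. In the notation of [1] it equals $1/(\sigma\sqrt2)$. The generating function is

$$
\chi_{N,\xi}[\phi]=-\frac{1}{bL^{d-1}}\log\big\langle e^{-b\xi^2\mathcal L_N}\big\rangle .\tag{3}
$$

We write $\langle\cdot\rangle_t$ for the ensemble tilted by $e^{-tb\xi^2\mathcal L_N}$. For $d=2$ and $\beta=2$, the parameter $t$ is the variable $\hat\mu$ of [1].

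### 2.3. Main results

Put $y_{\max}=+\infty$ in the bulk and $y_{\max}=0$ at the edge, and define

$$
\mathcal A[\phi]=\int_{-\infty}^{y_{\max}}\min_{u\in\mathbb R}\Big[\frac{(u-y)^2}{2}+\phi(u)\Big]dy .\tag{4}
$$

Let $\varrho_\phi(u)\,du$ be the image of Lebesgue measure on $(-\infty,y_{\max})$ under the map that sends $y$ to the minimizer. The profile $\varrho_\phi$ equals $1+\phi''$ on a closed set and vanishes on the complementary intervals, which we call gaps.

Next define

$$
\mathsf f(\rho)=\begin{cases}\big(\frac1\beta-\frac14\big)\rho\log\rho,&d=2,\\[2pt] e_d\,\rho^{2-2/d},&d\ge3,\end{cases}
\qquad
\mathcal B[\phi]=\int\big[\mathsf f(\varrho_\phi)-\mathsf f(1)\varrho_\phi\big]du .\tag{5}
$$

Here $e_d=\lim_n\mathsf E_n/n$, where $\mathsf E_n$ is the minimal energy (11) of $n$ points in a cube of volume $n$ with unit background. This limit, the jellium ground state energy, is known to exist [15, 16]. Finally let

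$$
J_0=\int_\Sigma\frac{\rho_{\rm eq}}{\sqrt{\Delta U}}\,ds,\qquad J_1=\int_\Sigma\frac{\rho_{\rm eq}^{2-2/d}}{\sqrt{\Delta U}}\,ds .
$$

**Theorem 1.** *Let $d\ge2$ and $\beta>0$, let the droplet be regular, and let $\phi\in C_c^3(\mathbb R)$. In the bulk and at the edge,*

$$
\limsup_{N\to\infty}\Big|\chi_{N,\xi}[\phi]-\xi^3J_0\,\mathcal A[\phi]-\xi J_1\,\mathcal B[\phi]\Big|=o(\xi)\qquad(\xi\to\infty).\tag{6}
$$

*For $d=2$ the right side is $O(\xi^{52/53})$. One may insert, inside the $\limsup$, a supremum over any family of $\phi$ that is bounded in $C^3$ and has a common compact support.*

To extract cumulants, fix a smooth compactly supported probability density $\vartheta$, and average the $q$-th cumulant over tilts of size $t_0$:

$$
\kappa_q=\int\langle\mathcal L_N^q\rangle_{c,t}\;\vartheta(t/t_0)\,\frac{dt}{t_0}.
$$

We write $a\rightsquigarrow a_\infty$ if $\lim_{t_0\to0}\limsup_{\xi\to\infty}\limsup_{N\to\infty}|a-a_\infty|=0$.

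**Corollary 2.** *In the setting of Theorem 1, let $\phi\in C_c^\infty(\mathbb R)$. For every $q\ge2$,*

$$
\frac{\kappa_q}{\beta^{1-q}N^{2-q}(L/\xi)^{2q-3}}\rightsquigarrow J_0\int_{-\infty}^{y_{\max}}\partial_u^{\,q-2}\big(\phi'(u)^q\big)\,du .\tag{7}
$$

*In the bulk and for $q\ge3$ this limit vanishes, and*

$$
\frac{\xi^2\,\kappa_q}{\beta^{1-q}N^{2-q}(L/\xi)^{2q-3}}\rightsquigarrow(-1)^{q-1}\,\mathsf f^{(q)}(1)\,J_1\int\phi''(u)^q\,du .\tag{8}
$$

In the radial case, (7) is the value conjectured in [1]. At the edge it equals $J_0\phi'(0)^3$ for $q=3$ and $4J_0\phi'(0)^3\phi''(0)$ for $q=4$. For $d=2$ one has $(-1)^{q-1}\mathsf f^{(q)}(1)=(\frac14-\frac1\beta)(q-2)!$, which changes sign at $\beta=4$.

**Corollary 3.** *In the setting of Theorem 1, fix $t\in\mathbb R$ and $\psi\in C_c^2(\mathbb R)$. As $\xi\to\infty$,*

$$
\limsup_{N\to\infty}\Big\langle\Big|\frac{\sum_i\psi(u(x_i))}{J_0\,\xi L^{d-1}}-\int\psi\,\varrho_{t\phi}\Big|\Big\rangle_t=O\Big(\frac{\log\xi}{\xi^2}\Big).\tag{9}
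$$

*With $m_t=\int\phi\,\varrho_{t\phi}$, one also has*

$$
\limsup_{N\to\infty}\left|\frac{\log\mathbb P\big(\big|\frac{\mathcal L_N}{J_0\xi L^{d-1}}-m_t\big|\le\frac1\xi\big)}{J_0\,\xi^3\,bL^{d-1}}+\mathcal A[t\phi]-t\,m_t\right|=O(1/\xi).\tag{10}
$$

In particular, the gaps found in [1] open at every temperature and in every dimension $d\ge2$, with the same profile.

**Remark 1.** The conjecture in [1] is phrased for the cumulants at $t=0$. We prove its analogue for the generating function, and its averaged form (7). We do not prove the unaveraged statement, nor that $\chi_{N,\xi}$ converges at fixed $\xi$.

### 2.4. Outline

Section 3 bounds the electric potential. Section 4 gives the cost of removing a neutral piece of the system, with one proof deferred to Appendix A. Theorem 1 is proved in Section 5 and the corollaries in Section 6.

## 3. A bound on the electric potential up to the edge

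From now on all lengths are multiplied by $L$. We identify a configuration $X=\{x_1,\dots,x_N\}$ with its counting measure. For a background $\mu$ of mass $N$ and a confinement $\zeta$, define

$$
F(X,\mu)=\sum_{i<j}g(x_i-x_j)-\sum_i g*\mu(x_i)+\tfrac12\int g*\mu\,d\mu,\tag{11}
$$

$$
Z(\mu,\zeta)=\frac1{N!}\int e^{-b[F(X,\mu)+\sum_i\zeta(x_i)]}dX,\qquad G(\mu,\zeta)=-\frac1b\log Z(\mu,\zeta).
$$

In Sections 3 and 4, $N$ denotes the mass of $\mu$, $b\ge\beta$ is arbitrary, and averages refer to this Gibbs weight. We put $h=g*(X-\mu)$ and $h_i=h-g(\cdot-x_i)$.

Fix a large constant $\Lambda$. We call $(\mu,\zeta)$ **admissible** if:

- $\mu$ has compact support, integer mass, and a density in $[0,\Lambda]$;
- $\zeta\ge-\Lambda$ everywhere (the value $+\infty$ is allowed), and $\zeta\le\Lambda$ on the unit neighborhood $S^+$ of $\operatorname{supp}\mu$;
- $\int e^{-\beta\zeta}\le\Lambda L^d$.

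We call $\mu$ **$r$-thick at $x_0$** if $r\le L$ and $\mu(B(x_0,\tau))\ge\tau^d/\Lambda$ for all $r\le\tau\le L$.

Constants $C$ depend only on $d,\beta,\Lambda$, and $r$ is always assumed larger than such a constant. Admissibility implies $N\le CL^d$.

**Proposition 4.** *Let $(\mu,\zeta)$ be admissible and let $\mu$ be $r$-thick at $x_0$. There are random variables $H\in\mathbb R$ and $T\ge0$, with $\mathbb P(T>\tau)\le e^{-\beta\tau}$, such that for all $y$ and $i$*

$$
\int_{B(y,1)}|h-H|+X(B(y,1))\le C\big[T+\log(r+|y-x_0|)\big],\tag{12}
$$

$$
|h_i(x_i)-H|\le C\big[T+\log(r+|x_i-x_0|)\big].\tag{13}
$$

*Proof.* **Step 1: a barrier.** Let $\lambda_0(y)=\log(r+\min(|y-x_0|,L))$. We construct a nonzero measure $0\le\nu\le Cr^{-2}\mu$ and a function $p=\text{const}-g*\nu$ such that

$$
0\le p-\log(r+|y-x_0|)\le C\quad(d=2),\qquad 0\le p-\lambda_0\le C\quad(d\ge3).
$$

For $d=2$, take the restriction of $\mu$ to $B(x_0,r)$, normalized to mass one.

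For $d\ge3$ and $\tau=2^jr\le L$, $j\ge0$, let $\nu_\tau$ be the multiple of $\mu\mathbf 1_{B(x_0,\tau)}$ whose potential $v_\tau$ equals $1$ at $x_0$. Thickness gives $\nu_\tau\le C\tau^{-2}\mu$. Hence $|\nabla v_\tau|\le C/\tau$ and $0\le v_\tau(y)\le C\min(1,\tau/|y-x_0|)$. So $\sum_\tau(1-v_\tau(y))$ differs by at most $C$ from the number of scales $\tau\le|y-x_0|$. Take $\nu=(\log2)\sum_\tau\nu_\tau$.

In both cases $g(y-z)\ge-p(y)-p(z)$.

**Step 2: moving one particle.** Put

$$
\theta=e^{-(d+1)\lambda_0},\qquad M=1+\sum_j\theta(x_j),\qquad M_i=M-\theta(x_i).
$$

Then $\sum_i\theta(x_i)/M_i\le1$ and $\int\theta e^{-b\zeta}\le e^{Cb}$. Consider

$$
\mathcal W=\sum_i\frac{\theta(x_i)}{M_i}\int_{S^+}\theta(z)\,e^{b[h_i(x_i)-h_i(z)]}\,dz .
$$

Given the other particles, $x_i$ has density $Z_i^{-1}e^{-b(h_i+\zeta)}$. The conditional mean of the $i$-th term is therefore

$$
\frac1{M_i}\int\theta e^{-b\zeta}\int_{S^+}\theta\,Z_i^{-1}e^{-bh_i}\le e^{Cb}\,\big\langle\theta(x_i)/M_i\;\big|\;(x_j)_{j\ne i}\big\rangle .
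$$

Summing gives $\langle\mathcal W\rangle\le e^{Cb}$. By Markov's inequality, $T=(b^{-1}\log\mathcal W-C)_+$ has the stated tail.

Since $\Delta h_i\le\Omega_d\Lambda$, the mean of $h_i$ over $B(z,1)$ or $B(z,2)$ is at most $h_i(z)+C$. Keep one term of $\mathcal W$, restrict its integral to $B(z,1)$, and apply Jensen's inequality. With $T'=T+\beta^{-1}\log M$, this gives

$$
h_i(x_i)-h_i(z)\le T'+Cp(x_i)+Cp(z)\qquad\text{for all }i\text{ and all }z\in\operatorname{supp}\mu .
$$

Now $h(z)\ge h_i(z)-p(z)-p(x_i)$. For a suitable constant $A$ and $H=\max_i[h_i(x_i)-Ap(x_i)]$, we conclude that

$$
v:=h+Ap-H+T'\ge0\qquad\text{on }\operatorname{supp}\mu .
$$

**Step 3: the lower bound.** The function $v$ is lower semicontinuous, and superharmonic off $\operatorname{supp}\mu$. Up to a constant it is the potential of a compactly supported charge whose total is negative. It therefore tends to $+\infty$ if $d=2$, and approaches its limit from below if $d\ge3$. So it attains its minimum, and does so on $\operatorname{supp}\mu$. Hence $v\ge0$ everywhere.

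**Step 4: the upper bound.** Let a bar denote the mean over unit balls. If $|y-x_i|\le1$, positivity of $v$ shows that $\bar v(y)$ is at most $2^d$ times the mean of $v$ over $B(x_i,2)$. That mean is at most

$$
h_i(x_i)+Ap(x_i)-H+T'+C\le2Ap(x_i)+T'+C .
$$

So for some constant $A'$,

$$
\bar h-A'\bar p\le H+2^dT'\tag{14}
$$

on the union of the closed balls $\overline B(x_i,1)$.

For large $r$ we have $A'\nu\le\mu$, so $\bar h-A'\bar p$ is subharmonic outside these balls. Its total charge is positive. As in Step 3, it attains its maximum on the balls, and (14) holds everywhere.

**Step 5: conclusion.** Steps 3 and 4 give $\int_{B(y,1)}|h-H|\le C(T'+p(y))$. For $\psi\in C_c^2$,

$$
\int\psi\,d(X-\mu)=-\Omega_d^{-1}\int(h-H)\Delta\psi,\tag{15}
$$

so the same bound holds for $X(B(y,1))$. It also holds for $|h_i(x_i)-H|$, because $\bar h(x_i)-C\le h_i(x_i)\le H+Ap(x_i)$.

Finally, sum the particle counts against $\theta$ in $B(x_0,L)$, and use $N\le CL^d$ outside this ball. This gives $M\le C(1+T')$. Hence $T'\le T+C+\beta^{-1}\log(1+T')$, and so $T'\le2T+C$. ∎

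We use this result through the norm $\|\psi\|_*=\sum_\square\sup_\square|\psi|$, where the sum runs over unit lattice cubes. If $\psi$ is supported in $B(x_0,2r)$, then

$$
\int|h-H|\,|\psi|\le C(T+\log r)\,\|\psi\|_* .\tag{16}
$$

## 4. The cost of removing charges

### 4.1. An arbitrary piece

**Lemma 5.** *Let $(\mu,\zeta)$ be admissible and write $\mu=\mu'+\nu$ with $\mu',\nu\ge0$. Suppose that $\mu'$ is $r$-thick at $x_0$, and that $\nu$ has integer mass and is supported in $B(x_0,r)$. Then*

$$
|G(\mu,\zeta)-G(\mu',\zeta)|\le C\|\nu\|_*\log r .
$$

*Proof.* By dividing $\nu$ into equal parts, we may assume that it has mass one. Then $\|\nu\|_*\ge1$, and $|g*\nu|\le C\log r$ on $B=B(x_0,2r)$.

Let $X'$ be a configuration of the smaller system, with potential $h'$. Adding a particle $y\in B$ and the background $\nu$ changes $F+\sum\zeta$ by

$$
E(y)=h'(y)-\int h'\,d\nu+\zeta(y)+O(\log r).
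$$

Marking one particle of $X$ in $B$ uniformly at random shows that

$$
Z(\mu,\zeta)\ge Z(\mu',\zeta)\Big\langle\frac1{1+X'(B)}\int_Be^{-bE(y)}dy\Big\rangle_{\mu',\zeta}.
$$

Since $dy\ge\Lambda^{-1}d\nu$ and $\int E\,d\nu\le C\log r$, Jensen's inequality bounds the inner integral below by $r^{-Cb}$. By (12), $\langle X'(B)\rangle\le r^C$. Hence $G(\mu,\zeta)\le G(\mu',\zeta)+C\log r$.

Conversely, evaluate $E(x_i)$ with $X'=X\setminus\{x_i\}$. Integrating out $x_i$ gives

$$
|B|\,Z(\mu',\zeta)\ge Z(\mu,\zeta)\Big\langle\sum_{x_i\in B}e^{bE(x_i)}\Big\rangle_{\mu,\zeta}.
$$

The event $T\le\beta^{-1}\log2$ has probability at least $\frac12$. On it, (15) and (16) give $X(B)\ge r^d/\Lambda-Cr^{d-2}\log r\ge1$. For each $x_i\in B$, (13) and (16) give

$$
E(x_i)\ge h_i(x_i)-\int h\,d\nu-C\log r\ge-C\|\nu\|_*\log r .
$$

This proves the other inequality. ∎

### 4.2. A uniform cube

The error in Lemma 5 is larger than the second term of (6). For a uniform cube we can identify the cost precisely.

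Let $Q\subset Q^+\subset Q^{++}$ be concentric cubes of sides $Kw$, $(K+4)w$ and $(K+6)w$. For $\rho>0$, let $G_Q$ be the free energy of the isolated system with background $\rho\mathbf 1_Q$, where $\zeta=0$ on $Q^+$ and $\zeta=+\infty$ elsewhere.

**Lemma 6.** *Let $(\mu,\zeta)$ be admissible, with $\mu=\rho$ and $|\zeta|\le w^{-2}$ on $Q^{++}$. Suppose that $\mu'=\mu-\rho\mathbf 1_Q$ is $r$-thick at $x_0$ and that $3Q\subset B(x_0,r)$. Suppose also that $K$ and $\rho w^d$ are integers, and that*

$$
K\ge w^{d+4},\qquad w\ge\log^2r,\qquad\rho\ge1/w,\qquad b\rho^{1-2/d}\ge\beta .
$$

*Then*

$$
|G(\mu,\zeta)-G(\mu',\zeta)-G_Q|\le C\,|Q|\,w^{-2}\log^2r .
$$

The proof is in Appendix A.

At fixed $K$ and $n=\rho|Q|$, the dependence of $G_Q$ on $\rho$ follows by dilating to unit density. For $d=2$, the Jacobian contributes $\beta^{-1}n\log\rho$ and the energy contributes $-\frac14n\log\rho$. Thus

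$$
G_Q=|Q|\,\mathsf f_n(\rho),\qquad\mathsf f_n(\rho)=\mathsf f(\rho)+\gamma\rho,\tag{17}
$$

where $\gamma$ does not depend on $\rho$. Applying both lemmas to the same cube shows that $|\gamma|\le C\log r$.

For $d\ge3$, Laplace's method gives, as $b\to\infty$ and locally uniformly in $\rho>0$,

$$
G_Q\to|Q|\,\mathsf f_n(\rho),\qquad\mathsf f_n(\rho)=(\mathsf E_n/n)\,\rho^{2-2/d}.\tag{18}
$$

Here we used that the minimal energy in $Q^+$ equals that in $Q$. Indeed each $h_i$ attains its minimum in the closed cube $Q$, as in Step 3 above.

## 5. Formula for the generating function at large $N$

In this section $\xi$ is large and fixed while $L\to\infty$. Error terms written $O(\cdot)$ or $o(\cdot)$ in the variable $L$ may depend on $\xi$.The constants $C$ and $\Lambda$ do not depend on $\xi$. They may depend on $U$ and $\Sigma$. All bounds depend on $\phi$ only through its support and its $C^3$ norm, which gives the uniformity in Theorem 1.

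### 5.1. The one-dimensional problem

Let $k(u)=u^2/2+\phi(u)$. Let $P$ be the largest convex minorant of $k$ whose slopes are at most $y_{\max}$. We use the following elementary properties.

The function $P$ is $C^{1,1}$. It is affine on each gap, that is, on each component of $\{P<k\}$. Almost everywhere, $P''=k''\mathbf 1_{\{P=k\}}$. A contact point $u$ is a minimizer in (4) for $y=P'(u)$. Therefore $\varrho_\phi=P''$ and

$$
\mathcal A[\phi]=\int\big[\tfrac12(u-P')^2+\phi\big]P''\,du .
$$

Let $P_0$ be the same function for $\phi=0$. Put $z_0=u^2/2-P_0$, so that $z_0=0$ in the bulk and $z_0=u_+^2/2$ at the edge.

Put $W=P-P_0$, and choose $u_0$ large. Then $\phi$ vanishes for $|u|\ge u_0$, and $W$ vanishes for $u\le-u_0$. For $u\ge u_0$ the function $W$ is constant, and in the bulk this constant is zero.

We claim that

$$
\mathcal A[\phi]=\int\big[(\phi+z_0)\varrho_\phi+\tfrac12W'^2\big]du .\tag{19}
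$$

In the bulk, the two integrands differ by the derivative of $\frac16(P'-u)^3$. At the edge, they differ by the derivative of $\frac16(P'-u)^3-\frac12u_+^2P'+\frac16u_+^3$. Each primitive vanishes for large $|u|$, which proves (19).

### 5.2. The tilted background

In microscopic coordinates the external potential is $V(x)=L^2U(x/L)$. The equilibrium data are $\mu_0(x)=\rho_{\rm eq}(x/L)$ and $\zeta_0(x)=L^2\zeta_U(x/L)$.

Near $L\Sigma$ write $x=Ls+\delta\mathbf n(s)$, so that $u=\sqrt{\Delta U(s)}\,\delta/\xi$. The tilt adds $f=\xi^2\phi(u)$ to $V$. For bounded $\delta$,

$$
dx=\frac{\xi L^{d-1}}{\sqrt{\Delta U(s)}}\,\big(1+O(1/L)\big)\,ds\,du .\tag{20}
$$

Let $\Theta=\xi^2W(u)$, extended by constants on both sides of the layer. For bounded $\delta$,

$$
\mu_0+\Delta\Theta/\Omega_d=\rho_{\rm eq}(s)\varrho_\phi(u)+O(1/L).
$$

Define

$$
\mu_1=\begin{cases}\rho_{\rm eq}(s)\varrho_\phi(u),&|u|\le u_0,\\ \mu_0+c(s),&-u_0-1\le u<-u_0,\\ \mu_0,&\text{elsewhere.}\end{cases}
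$$

Here $c(s)=O(1/L)$ is chosen so that

$$
\varepsilon=\mu_1-\mu_0-\Delta\Theta/\Omega_d
$$

has zero integral, with the exact Jacobian, along each normal segment. Then $\mu_1$ is nonnegative and has mass $N$.

The error $\varepsilon=O(1/L)$ is the divergence of a normal vector field of size $O(1/L)$ supported in the layer. Since $|\nabla g(x)|=|x|^{1-d}$, it follows that $\|g*\varepsilon\|_\infty=O(\log L/L)$.

With $\zeta_1=\zeta_0+f-\Theta$ we have

$$
V+f+g*\mu_1=\zeta_1+g*\varepsilon+\text{const}.\tag{21}
$$

For bounded $\delta$, we also have $\zeta_1=\xi^2(k-P)(u)+O(1/L)$.

Now put $\omega=\xi^{1/(3d+20)}$ and consider the tube $\mathcal T=\{|\delta|<D\}$. We choose $D\in[\xi\sqrt\omega,\,\xi\sqrt\omega+1]$ so that

$$
\mu_c=\mu_0\mathbf 1_{\mathcal T^c}=\mu_1\mathbf 1_{\mathcal T^c}
$$

has integer mass.

Both pairs $(\mu_j,\zeta_j)$, $j=0,1$, are admissible. In the tube this holds because $k-P$ is nonnegative, is $C^{1,1}$, and vanishes on $\operatorname{supp}\varrho_\phi$. Outside the tube $\zeta_1=\zeta_0$, except on the outer side of the edge. There $\zeta_0\ge D^2/C$, so $\zeta_1\ge\zeta_0/2$.

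For $x_0\in L\Sigma$ and $D\le\tau\le L$ we have $\mu_c(B(x_0,\tau))\ge\tau^d/C-CD\tau^{d-1}$. Thus $\mu_c$ is $r$-thick at every point of $L\Sigma$, with $r=C_0D$ for a large constant $C_0$. The same holds for every larger background. The essential point is that $\log r\le C\log\xi$.

Partition $L\Sigma$ into the Voronoi cells of a maximal $D$-separated set. We call the parts of $\mathcal T$ above these cells *columns*.

Let $(\mu,\zeta)$ be admissible with $\mu\ge\mu_c$. Let $\varphi$ be a bounded function supported in $\mathcal T$, with total integral zero and integral $O(1/L)$ over each column. Then

$$
\Big\langle\Big|\int g*\varphi\;d(X-\mu)\Big|\Big\rangle=\Big\langle\Big|\int h\varphi\Big|\Big\rangle\le C\|\varphi\|_*\log\xi+O(L^{d-2}\log L).\tag{22}
$$

To see this, apply Proposition 4 at the center of each column $\alpha$, and let $H_\alpha$ be the resulting level. Write

$$
\int h\varphi=\sum_\alpha\int_\alpha(h-H_\alpha)\varphi+\sum_\alpha(H_\alpha-H_1)\int_\alpha\varphi .
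$$

The first sum is bounded by (16). In the second, $\langle|H_\alpha-H_1|\rangle\le C\log L$ by (12).

### 5.3. The leading term

Let $\mathcal E_V(\mu)=\frac12\int g*\mu\,d\mu+\int V\,d\mu$. By (21), the energy of a configuration in the potential $V+f$ equals

$$
\mathcal E_{V+f}(\mu_1)+F(X,\mu_1)+\int(\zeta_1+g*\varepsilon)\,d(X-\mu_1).
$$

We have $\int\zeta_1d\mu_1=O(L^{d-2})$. To remove $g*\varepsilon$, interpolate through the admissible confinements $\zeta_1+\tau\,g*\varepsilon$, $0\le\tau\le1$. By (22), this changes the free energy by $O(L^{d-2}\log L)$.

Moreover, by (19) and (20),

$$
\begin{aligned}
\mathcal E_{V+f}(\mu_1)-\mathcal E_V(\mu_0)&=\int(f+\zeta_0)\,d\mu_1+\frac1{2\Omega_d}\int|\nabla\Theta|^2+o(L^{d-1})\\
&=L^{d-1}\xi^3J_0\mathcal A[\phi]+o(L^{d-1}).
\end{aligned}
$$

Consequently

$$
\chi_{N,\xi}[\phi]=\xi^3J_0\mathcal A[\phi]+\frac{G(\mu_1,\zeta_1)-G(\mu_0,\zeta_0)}{L^{d-1}}+o(1).\tag{23}
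$$

### 5.4. Emptying the layer

We show that for $j=0,1$ and large $L$,

$$
\Big|G(\mu_j,\zeta_j)-G(\mu_c,\zeta_j)-\int_{\mathcal T}\mathsf f_n(\mu_j)\Big|\le CL^{d-1}\,\frac D\omega\,\log^2\xi ,\tag{24}
$$

with the same function $\mathsf f_n$ in both cases. We treat $j=1$. The case $j=0$ is identical, with $P_0$ and $u^2/2$ in place of $P$ and $k$.

**Good blocks.** Tile space by cubic blocks of side $\xi/\omega^3$. On a block that meets $\mathcal T$, the function $\rho_{\rm eq}(s)k''(u)$ varies by at most $C\omega^{-3}$. Call a block good if:

- it lies in $\{|\delta|<D-1\}$;
- $P(u)=k(u)$ throughout it;
- the infimum $\rho$ of $\mu_1$ over it is at least $1/\omega$.

Any other block meeting $\mathcal T$ is of one of three kinds:

1. $\mu_1\le2/\omega$ on it;
2. it meets $\{|\delta|\ge D-1\}$;
3. it meets an endpoint of a gap at which $k''\ge1/(C\omega)$.

The derivative $k'$ takes the same value at the two ends of a bounded gap, so $k''$ vanishes somewhere inside it. A bounded gap occurring in the third case therefore has length at least $1/(C\omega)$. There are at most $C\omega$ such gaps, and at most one unbounded gap. Hence the blocks of the last two kinds have total volume at most $CL^{d-1}\xi/\omega^2$.

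**Cubes.** Put

$$
n_0=\lceil\omega^{2d}\rceil,\qquad K=\lceil\omega^{3d+12}\rceil,\qquad n=n_0K^d .
$$

In a good block set $w=(n_0/\rho)^{1/d}$, so that $\omega\le w\le\omega^3$. Fill the block with a grid of cubes $Q^{++}$ of side $(K+6)w$. The inner cubes $Q$ cover all but a fraction $C\omega^{-2}$ of the block, and each has $\rho|Q|=n$.

The remainder

$$
\nu=\mu_1-\mu_c-\sum\rho\mathbf 1_{Q^{++}}
$$

is nonnegative and has integer mass. The estimates above give $\|\nu\|_*\le CL^{d-1}D/\omega$.

**Removing the remainder.** Each column carries $\nu$-mass at least one, because no good block meets the shell $-D<\delta<-D+1$.

Choose a spanning tree of neighboring columns and work from the leaves to the root. Each column passes to its parent a multiple of its own part of $\nu$, of mass less than one. The multiple is chosen so that what the column keeps, together with what it has received, has integer mass.

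This splits $\nu$ into pieces of integer mass. Each lies in a ball of radius $r$ centered on $L\Sigma$, and their norms sum to at most $C\|\nu\|_*$. Remove them one at a time using Lemma 5.

**Removing the cubes.** The background now equals $\rho$ on each $Q^{++}$, and $\zeta_1=O(1/L)$ there. For large $L$ all hypotheses of Lemma 6 hold. Remove each $\rho\mathbf 1_Q$ by Lemma 6. Then remove its frame $\rho\mathbf 1_{Q^{++}\setminus Q}$, which has integer mass, by Lemma 5.

What is left is $\mu_c$. Adding the errors gives (24) with $\sum_QG_Q$ in place of the integral.

Finally use (17) or (18). On $[0,\Lambda]$, the function $\mathsf f_n$ is bounded by $C\log\xi$. On intervals of length $2/\omega$ it varies by at most $C\omega^{-1}\log\xi$. So the sum can be replaced by the integral within the same error, and (24) follows.

### 5.5. End of the proof of Theorem 1

It remains to compare the two confinements for the background $\mu_c$.

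Choose a smooth cutoff $\psi\ge0$, a function of $\delta/D$, that equals one for $|\delta|\le D/2$ and vanishes on $\operatorname{supp}\mu_c$. In the bulk, let it vanish outside $\mathcal T$. At the edge, let it equal one on the whole exterior of the droplet. Then

$$
|\zeta_1-\zeta_0|\le C\xi^2\psi,\qquad\|\Delta\psi\|_*\le CL^{d-1}/D .
$$

Since $\sum_i\psi(x_i)=\int\psi\,d(X-\mu_c)$, we can apply (22) with $\varphi=-\Delta\psi/\Omega_d$. Doing so along the admissible confinements $(1-\tau)\zeta_0+\tau\zeta_1$ gives

$$
|G(\mu_c,\zeta_1)-G(\mu_c,\zeta_0)|\le CL^{d-1}\frac{\xi^2}{D}\log\xi+o(L^{d-1}).\tag{25}
$$

Per unit of $L^{d-1}$, the errors in (24) and (25) are at most $C\xi\,\omega^{-1/2}\log^2\xi$.

For $d=2$, the term $\gamma\rho$ in (17) cancels, because $\mu_0$ and $\mu_1$ have the same mass. By (20) and $\int(\varrho_\phi-\varrho_0)=0$,

$$
\int_{\mathcal T}\big[\mathsf f_n(\mu_1)-\mathsf f_n(\mu_0)\big]=L^{d-1}\xi J_1\mathcal B[\phi]+o(L^{d-1}).
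$$

For $d\ge3$ the same identity holds with $\mathsf E_n/n$ in place of $e_d$, and $n\to\infty$ as $\xi\to\infty$.

Inserting these results in (23) proves (6). For $d=2$ we have $\omega^{-1/2}=\xi^{-1/52}$, which gives the stated rate. ∎

## 6. Cumulants and probability distribution

### 6.1. Matching with the macroscopic cumulants

We prove Corollary 2. By (3),

$$
\langle\mathcal L_N^q\rangle_{c,t}=(-1)^{q-1}L^{d-1}b^{1-q}\xi^{-2q}\,\partial_t^q\chi_{N,\xi}[t\phi],
$$

and $L^{d-1}b^{1-q}=\beta^{1-q}N^{2-q}L^{2q-3}$. In the definition of $\kappa_q$, move the derivatives onto $\vartheta$, apply Theorem 1 uniformly in $t$, and move them back. It remains to differentiate $\mathcal A[t\phi]$ and $\mathcal B[t\phi]$ near $t=0$.

For $|t|\,\|\phi''\|_\infty<1$, the minimizer in (4) solves $u+t\phi'(u)=y$. Differentiating twice and changing variables gives

$$
\partial_t^2\mathcal A[t\phi]=-\int_{-\infty}^{u_t}\phi'(u)^2\,du .
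$$

Here $u_t=+\infty$ in the bulk, and $u_t=-t\phi'(u_t)$ at the edge. This is the expression obtained for $\beta=2$ in Appendix B of [1], where it is matched with the macroscopic formula.

At the edge and for $q\ge3$, Lagrange inversion gives

$$
(-\partial_t)^{q-2}\int_{-\infty}^{u_t}\phi'^2\,\Big|_{t=0}=\partial_u^{\,q-3}\big(\phi'^q\big)(0).
$$

This proves (7).

In the bulk, $\mathcal A[t\phi]$ is exactly quadratic for small $t$, and $\varrho_{t\phi}=1+t\phi''$. For $q\ge3$ only $\mathcal B$ contributes, and its $q$-th derivative at zero is $\mathsf f^{(q)}(1)\int\phi''^q$. This proves (8). ∎

**Remark 2.** For $d=2$, $\beta=2$ and $q=3$, the right side of (8) corresponds to $\kappa_3\simeq-\frac1{16}\sqrt N\,\xi^{-5}J_0\int\phi''^3$. The same value follows by integrating by parts the $\sigma^6$ term in the exact third cumulant of [1].

### 6.2. Constrained density and large deviations

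We prove Corollary 3. Carry out the construction of Section 5.2 for $t\phi$. The tilted ensemble is then exactly the Gibbs measure of $(\mu_1,\zeta_1+g*\varepsilon)$.

The function $\Delta[\psi(u)]$ satisfies the hypotheses of (22), with norm at most $CL^{d-1}/\xi$. Together with (20), this gives (9).

Let $\mathsf A$ be the event in (10). By (9) with $\psi=\phi$ and Markov's inequality, its tilted probability is at least $\frac12$ once $\xi$ and then $N$ are large. Now

$$
\mathbb P(\mathsf A)=\big\langle e^{-tb\xi^2\mathcal L_N}\big\rangle\,\big\langle\mathbf 1_{\mathsf A}\,e^{tb\xi^2\mathcal L_N}\big\rangle_t .
$$

Theorem 1 evaluates the first factor. The definition of $\mathsf A$ evaluates the second. This gives (10). ∎

## 7. Conclusion

For a regular droplet in any dimension $d\ge2$ and at any temperature, the generating function of a wide microscopic layer is governed by the one-dimensional problem (4). The next term is the local free energy of the resulting density profile. This holds in the bulk, at the edge, and after gaps have opened. The proof uses no decay of correlations, so it does not depend on whether the gas is a fluid.

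Removing the average over tilts in Corollary 2 would require information on correlations along the layer, which our method does not provide. The unaveraged conjecture for general $\beta$ and $d$ is therefore not settled here.

## Appendix A. Proof of Lemma 6

Write

$$
\ell=Kw,\qquad\lambda=\log r,\qquad\nu=\rho\mathbf 1_Q,\qquad n=\rho\ell^d,\qquad\mathcal R=\lambda^2\ell^dw^{-2}.
$$

Note that $\ell\ge w^{d+5}$. If $X$ is the disjoint union of $X'$ and $Y$, then

$$
F(X,\mu)=F(X',\mu')+F(Y,\nu)+I,\qquad I=\iint g\;d(X'-\mu')\,d(Y-\nu).\tag{A.1}
$$

Let $\eta$ be a standard radial mollifier supported in $B(0,w)$. Split $g=g^{\rm l}+g^{\rm s}$ with $g^{\rm l}=g*\eta*\eta$, and split $I=I^{\rm l}+I^{\rm s}$ accordingly. By Newton's theorem, $g^{\rm s}$ is nonnegative, is supported in $B(0,2w)$, and has integral at most $Cw^2$.

### A.1. Cutting out the cube

We work on the event $T\le\beta^{-1}\log2$ for $(\mu,\zeta)$, which has probability at least $\frac12$. We find $Y\subset X\cap Q^+$ with $|Y|=n$ and $I\ge-C\mathcal R$.

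**Choice of $Y$.** For $|\alpha|\le w$, let $Q_\alpha$ be the concentric cube of side $\ell+\alpha$, and put $\psi=\mathbf 1_{Q_\alpha}*\eta$. By (15) and (16),

$$
\Big|\int\psi\,dX-\rho(\ell+\alpha)^d\Big|\le C\lambda\ell^{d-1}/w .
$$

By continuity there is an $\alpha$ with $\rho|\alpha|\le C\lambda/w$ and $\int\psi\,dX=n$. It lies in the allowed range, because $\rho\ge1/w$ and $w\ge\lambda^2$.

Tile space by cells of side $w$, and list the particles cell by cell. Put $x_i$ in $Y$ when the integer part of $\sum_{j\le i}\psi(x_j)$ increases at step $i$. Then $|Y|=n$. Particles with $\psi=1$ are selected, and those with $\psi=0$ are not. The measure $Y-\psi X$ has total charge at most one, in absolute value, in each cell.

**Short-range part.** Let $\Pi$ be the $Cw$-neighborhood of $\partial Q$. The negative terms in $I^{\rm s}$ pair $X'$ with $\nu$, or $Y$ with $\mu'$. They involve only particles in $\Pi$. By (12),

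$$
I^{\rm s}\ge-Cw^2X(\Pi)\ge-C\lambda w^3\ell^{d-1}\ge-C\mathcal R .
$$

**Long-range part.** Let $\Upsilon=Y-\nu$. We claim that for smooth $v$,

$$
\Big|\int v*\eta\;d\Upsilon\Big|\le C\sqrt{\mathcal R}\;\mathcal N,\qquad\mathcal N=\|\nabla v\|_{L^2(3Q)}.\tag{A.2}
$$

Since $\Upsilon$ is neutral, we may assume that $v$ has mean zero on $3Q$. The Cauchy–Schwarz, Poincaré and $L^1$ trace inequalities give

$$
\int_{3Q}|\nabla v|\le C\ell^{d/2}\mathcal N,\qquad\int_\Pi|v|\le Cw\,\ell^{d/2}\mathcal N,
$$

$$
\int_\Pi|\nabla v|\le C(w\ell^{d-1})^{1/2}\mathcal N\le Cw^{-2}\ell^{d/2}\mathcal N .
$$

On a cell, $|v*\eta|$ is at most $C$ times the mean of $|v|$ over the tripled cell. Likewise, $|\nabla(v*\eta)|$ and $w|\Delta(v*\eta)|$ are at most $C$ times the mean of $|\nabla v|$.

Decompose

$$
\Upsilon=(Y-\psi X)+\psi\,(X-\mu)+\rho\,(\psi-\mathbf 1_{Q_\alpha})+\rho\,(\mathbf 1_{Q_\alpha}-\mathbf 1_Q).
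$$

We integrate $v*\eta$ against each term.

1. The first term lives on cells near $\partial Q$. In each it has charge at most one and total variation at most $C\lambda w^d$. It contributes at most $Cw^{-d}\int_\Pi|v|+C\lambda w\int_\Pi|\nabla v|$.

2. For the second, apply (15) to $\psi\,(v*\eta)$ and use (12). It contributes at most $C\lambda\big(w^{-1}\int_{3Q}|\nabla v|+w^{-2}\int_\Pi|v|\big)$.

3. The third is the divergence of $\rho\,\Omega_d^{-1}\nabla(g-g*\eta)*\mathbf 1_{Q_\alpha}$. This field is bounded by $Cw$ and is supported within distance $w$ of $\partial Q_\alpha$. It contributes at most $Cw\int_\Pi|\nabla v|$.

4. The fourth contributes at most $C\rho|\alpha|\,w^{-1}\int_\Pi|v|$.

Each contribution is at most $C\lambda w^{-1}\ell^{d/2}\mathcal N$. This proves (A.2).

Since $X'-\mu'=X-\mu-\Upsilon$, we have

$$
I^{\rm l}=\int(h*\eta)*\eta\;d\Upsilon-\iint g^{\rm l}\,d\Upsilon\,d\Upsilon .
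$$

For the first term take $v=h*\eta$ in (A.2). By (12), $|\nabla v|\le C\lambda/w$ on $3Q$, so this term is at most $C\mathcal R$ in absolute value.

For the second take $v=g*\eta*\Upsilon$. Then $\|\nabla v\|_{L^2(\mathbb R^d)}^2=\Omega_d\iint g^{\rm l}d\Upsilon d\Upsilon$, and (A.2) bounds this term by $C\mathcal R$ as well.

Thus $I\ge-C\mathcal R$. Also $|\sum_Y\zeta|\le nw^{-2}\le C\mathcal R$. Using (A.1) and summing over all $\binom Nn$ choices of the labels of $Y$, we obtain

$$
\tfrac12Z(\mu,\zeta)\le e^{Cb\mathcal R}\,Z(\mu',\zeta)\,e^{-bG_Q}.
$$

This is the lower bound on $G(\mu,\zeta)$.

### A.2. Gluing the cube back

Sample independently:

- $X'$ from the Gibbs measure of $(\mu',\zeta)$;
- $Y^0$ from the Gibbs measure of the isolated cube;
- $z$ uniformly in $B(0,1/w)$.

Put $Y=Y^0+z\subset Q^{++}$.

The configuration $X'\cup Y$ has at most $(n+1)^{X'(Q^{++})}$ subsets of size $n$ in $Q^{++}$. Dividing by this multiplicity and applying Jensen's inequality gives

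$$
\begin{aligned}
G(\mu,\zeta)-G(\mu',\zeta)-G_Q\le\Big\langle&F(Y,\nu)-F(Y^0,\nu)+I\\&+\sum_{y\in Y}\zeta(y)+\frac{\log(n+1)}{b}X'(Q^{++})\Big\rangle .
\end{aligned}\tag{A.3}
$$

After dilation to unit density, the isolated cube satisfies the hypotheses of Proposition 4 with $r=L=n^{1/d}$, at inverse temperature $b\rho^{1-2/d}$. Let $h^0$ be its potential and $H^0$ its level. Scaling back,

$$
\Big\langle\int_{3Q}|h^0-H^0|\Big\rangle\le C\lambda\ell^d,\qquad\langle Y^0(B(y,1))\rangle\le C\lambda .\tag{A.4}
$$

In particular, the mean density of $Y$ is at most $C\lambda w^d$.

The background $\mu'$ vanishes on $Q$. Applying (15) and (16) to a cutoff varying on scale $w$ shows that the mean number of points of $X'$ within distance $2w$ of $Q^{++}$ is at most $Cw\ell^{d-1}$. Together with $|\zeta|\le w^{-2}$, this bounds the second line of (A.3) by $C\mathcal R$.

Translation does not change the interaction among the points of $Y^0$, and $|\Delta(g*\nu)|\le C$. Averaging over $z$ therefore gives

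$$
\langle F(Y,\nu)-F(Y^0,\nu)\rangle\le Cnw^{-2}\le C\mathcal R .
$$

Dropping the negative terms of $I^{\rm s}$ and using independence,

$$
\langle I^{\rm s}\rangle\le C\lambda w^{d+3}\ell^{d-1}\le C\mathcal R .
$$

Finally let $h'$ and $H'$ be the potential and level of $X'$, and put $v=\langle h'-H'\rangle*\eta*\eta$. By (12), $|\nabla^jv|\le C\lambda w^{-j}$ on $3Q$ for $j=0,1,2$. By neutrality and independence,

$$
\langle I^{\rm l}\rangle=\Big\langle\int v\,d(Y-\nu)\Big\rangle .
$$

Replacing $Y$ by $Y^0$ changes this by at most $Cn\lambda w^{-2}$.

Let $\psi$ be a cutoff varying on scale $\ell$, equal to one on $Q^+$ and supported in $3Q$. Then $|\Delta(\psi v)|\le C\lambda w^{-2}$. By (15) and (A.4),

$$
\Big|\Big\langle\int v\,d(Y^0-\nu)\Big\rangle\Big|\le C\Big\langle\int|h^0-H^0|\,|\Delta(\psi v)|\Big\rangle\le C\mathcal R .
$$

So the right side of (A.3) is at most $C\mathcal R$, which completes the proof. ∎

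## References

[1] P. Le Doussal, G. Schehr, *Linear statistics at the microscopic scale for the 2D Coulomb gas*, arXiv:2503.18586.

[2] B. De Bruyne, P. Le Doussal, S. N. Majumdar, G. Schehr, *Linear statistics for Coulomb gases: higher order cumulants*, arXiv:2310.16420.

[3] P. Bourgade, P. Le Doussal, G. Schehr, *Linear statistics in the Coulomb gas: cumulants beyond rotational invariance*, arXiv:2610.33659.

[4] B. Rider, B. Virág, *The noise in the circular law and the Gaussian free field*, Int. Math. Res. Not. (2007).

[5] T. Leblé, S. Serfaty, *Fluctuations of two dimensional Coulomb gases*, Geom. Funct. Anal. 28 (2018).

[6] R. Bauerschmidt, P. Bourgade, M. Nikula, H.-T. Yau, *The two-dimensional Coulomb plasma: quasi-free approximation and central limit theorem*, Adv. Theor. Math. Phys. 23 (2019).

[7] B. Lacroix-A-Chez-Toine, S. N. Majumdar, G. Schehr, *Rotating trapped fermions in two dimensions and the complex Ginibre ensemble*, Phys. Rev. A 99 (2019) 021602.

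[8] T. Leblé, S. Serfaty, *Large deviation principle for empirical fields of log and Riesz gases*, Invent. Math. 210 (2017).

[9] N. Rougerie, S. Serfaty, *Higher-dimensional Coulomb gases and renormalized energy functionals*, Comm. Pure Appl. Math. 69 (2016).

[10] S. Armstrong, S. Serfaty, *Local laws and rigidity for Coulomb gases at any temperature*, Ann. Probab. 49 (2021).

[11] S. Serfaty, *Gaussian fluctuations and free energy expansion for Coulomb gases at any temperature*, Ann. Inst. H. Poincaré Probab. Stat. 59 (2023).

[12] B. Jancovici, J. L. Lebowitz, G. Manificat, *Large charge fluctuations in classical Coulomb systems*, J. Stat. Phys. 72 (1993).

[13] Y. Ameur, *A localization theorem for the planar Coulomb gas in an external field*, Electron. J. Probab. 26 (2021).

[14] E. Thoma, *A maximum principle for the Coulomb gas: microscopic density bounds, confinement estimates, and high temperature limits*, arXiv:2501.02733.

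[15] E. H. Lieb, H. Narnhofer, *The thermodynamic limit for jellium*, J. Stat. Phys. 12 (1975).

[16] M. Lewin, *Coulomb and Riesz gases: the known and the unknown*, J. Math. Phys. 63 (2022) 061101.

[17] J. G. Conlon, E. H. Lieb, H.-T. Yau, *The $N^{7/5}$ law for charged bosons*, Comm. Math. Phys. 116 (1988).
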